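# The Size of Semidefinite Representations of Cone-Valued Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papp and Alizadeh showed that if a cone is defined by a linear matrix inequality of order $k$, then the univariate polynomials of degree at most $d$ with values in it have a semidefinite representation of order $mk$. Here $m=d/2+1$ on the real line and $m=d+1$ on an interval. We prove a lower bound that allows arbitrary auxiliary variables. If the boundary of a closed convex cone has a $C^2$ point with $n$ nonzero principal curvatures, where $1\le n\le d+1$, then every real representation has order at least $m(n+1)$. We obtain the exact minimum for second order cones of dimension at most $d+3$ and, when $d\ge3$, for all irreducible symmetric cones of rank at least three. Some restriction on the degree is necessary. For the second order cone of even dimension $n+2$, the minimum on the line equals $m(n+1)$ if and only if $n\le d+2$. For all $n$, this cone admits representations of order $O(m\,d^{6/11}n^{10/11})$.

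## 1 Introduction

Consider a closed convex cone $\mathcal K$ in a finite dimensional real space $B$, and the cone of $\mathcal K$-nonnegative polynomials

$$\mathcal P_{\mathcal K,\Delta,d}=\{p\in B[t]\mid \deg p\le d,\ p(t)\in\mathcal K\text{ for all }t\in\Delta\}.$$

Throughout, either $\Delta=\mathbb R$ and $d\ge2$ is even, or $\Delta$ is a closed half-line or a nondegenerate compact interval and $d\ge1$. Put $m=d/2+1$ in the first case and $m=d+1$ in the second.

Papp and Alizadeh [15, Theorems 11, 12 and 24] proved that this cone is semidefinite representable when $\mathcal K$ is the dual of the sum-of-squares (SOS) cone of an algebra $(A,B,\diamond)$. Their representation has order $m\dim A$. For the symmetric cone of a Euclidean Jordan algebra $\mathbb J$, this is $m\dim\mathbb J$. We ask how far these orders can be reduced.

Our main result is a lower bound in terms of curvature (Theorem 10). If $\partial\mathcal K$ has a $C^2$ point with $n\ge1$ nonzero principal curvatures, then every representation has order greater than $m\min\{n,\sqrt{nd}\}$. When $n\le d+1$, the order is at least $m(n+1)$. It follows that $m\dim A$ is exactly optimal for formally real algebras with $2\le\dim A\le d+2$ that satisfy a nondegeneracy condition (Corollary 11).

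For a simple Euclidean Jordan algebra of rank $r$ and Peirce constant $a$, we show that the least order is

$$m\,\bigl(1+a(r-1)\bigr)$$

if $r\ge3$ and $d\ge3$, or if $r=2$ and $a\le d+1$ (Theorem 7). We then construct smaller representations for second order cones whose dimension is large compared with $d$ (Theorems 12 and 15).

Let us compare these results with earlier work. Averkov [1] determined the least order for scalar SOS cones. Li and Shu [14], improving on Kummer [13], showed that a base of the second order cone $\mathcal Q_{n+2}$ needs order exactly $n+1$ without auxiliary variables, and exactly $\lceil2\sqrt n\rceil$ with them. For $\mathcal Q_{n+2}$-valued polynomials, restriction to scalar polynomials and dimension counting give a lower bound of order $d+\sqrt{nd}$. We know of no earlier bound of larger order. One might hope for a representation of order about $2m\sqrt n$, but our result shows that the entire saving from auxiliary variables is lost once $d\ge n-1$.

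On the constructive side, Kapelevich, Coey and Vielma [11] study a cheaper inner approximation of this cone. For $d=2$ and $\Delta=\mathbb R$, the cone consists of the positive maps from $\mathcal Q_3$ to $\mathcal Q_{n+2}$. Hildebrand's description [10] of these maps has order $2(n+1)$, while Theorem 15 gives $O(n^{10/11})$.

## 2 Algebraic preliminaries

A *representation of order $N$* of a set $C$ is a description

$$C=\{x\mid \exists z:\ L(x,z)\succcurlyeq0\},$$

where $L$ is affine with values in the real symmetric $N\times N$ matrices. Several inequalities count with the sum of their orders. We write $\operatorname{sxc}C$ for the least order, which may be infinite. Affine preimages do not increase it. Matrix norms are Frobenius norms unless stated otherwise.

**Proposition 1** ([8]). *A convex body $Q$ with $0$ in its interior has $\operatorname{sxc}Q\le N$ if and only if there are positive semidefinite $N\times N$ matrices $X(x)$, $Y(y)$ with*
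$$1-\langle x,y\rangle=\langle X(x),Y(y)\rangle\qquad(x\in Q,\ y\in Q^\circ).$$
*For a proper cone $C$, the same holds with $\langle x,y\rangle$ on the left and $(x,y)\in C\times C^*$.*

**Proposition 2** ([19], [15, Theorem 23]). *A Hermitian $k\times k$ polynomial matrix of degree at most $2j$ that is positive semidefinite on $\mathbb R$ equals $Q(t)^*Q(t)$, with $Q$ a complex $k\times k$ polynomial matrix of degree at most $j$. A real symmetric polynomial matrix of degree at most $d$ that is positive semidefinite on $[0,\infty)$ equals $S_0+tS_1$, where $S_i$ is positive semidefinite on $\mathbb R$ and has degree at most $d-i$.*

Taking Gram matrices gives the bound of [15]:

$$\operatorname{sxc}\mathcal P_{\mathcal K,\Delta,d}\le mk\quad\text{if $\mathcal K$ is defined by a linear matrix inequality of order }k.\tag{1}$$

The map $p\mapsto(1+t)^dp\bigl(\frac{t_0+t_1t}{1+t}\bigr)$ identifies the cones on $[t_0,t_1]$ and on $[0,\infty)$. We therefore assume that $\Delta$ is $\mathbb R$ or $[0,\infty)$. Let

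$$\Gamma_0=\mathbb Z\cap[0,d/2],\qquad \Gamma_1=(\tfrac12+\mathbb Z)\cap[0,d/2].$$

The *strings* are $\Gamma_0$ if $\Delta=\mathbb R$, and $\Gamma_0,\Gamma_1$ otherwise. Their union $\Gamma$ has $m$ elements. Let $e$ be the size of the shortest string, so $e=d/2+1$ on the line and $e=\lceil d/2\rceil$ otherwise. For $n\ge1$ define

$$\beta(n,e)=1+\min_{l=0,1,2,\dots}\Bigl(\Bigl\lceil\frac n{l+1}\Bigr\rceil+el\Bigr).$$

Then

$$\beta(n,e)=n+1\ \text{ if }n\le2e+1,\qquad\beta(n,e)>\min\{n,\sqrt{2ne}\}\ \text{ always}.\tag{2}$$

For the first claim, check $l=1$ and $l\ge2$ separately. For the second, the terms with $l\ge1$ are at least $n/(2l)+el$.

We represent symmetric cones by nonnegative quadratic functions. The cone $\mathcal Q_{n+2}$ is isomorphic to

$$\mathcal L_n=\{(f,p,g)\mid f-2\langle p,u\rangle+g|u|^2\ge0\ \ \forall u\in\mathbb R^n\}=\{f,g\ge0,\ fg\ge|p|^2\}.$$

This is the case $r=2$, $a=n$.

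A simple Euclidean Jordan algebra of rank $r\ge3$ consists of the Hermitian $r\times r$ matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ or, when $r=3$, over $\mathbb O$. Here $a=\dim\mathbb F$. The matrices $\binom1u\binom1u^*$, for $u\in\mathbb F^{r-1}$, span a dense set of extreme rays of its self-dual cone $\mathcal K_{\mathbb J}$; see [4]. Pairing with them identifies $\mathbb J$ with the span of the functions

$$1,\qquad\langle c,u_i\rangle,\qquad|u_i|^2,\qquad\langle c,u_i\bar u_j\rangle\qquad(c\in\mathbb F),$$

and $\mathcal K_{\mathbb J}$ with the nonnegative functions in this span.

For every $r\ge2$, the cone $\mathcal K_{\mathbb J}$ is thus defined by a linear matrix inequality of order $1+a(r-1)$. It is invariant under translations of $u$ and under positive scalings of each $u_i$. If $r\ge3$, it is also invariant under the *shears* $u_1\mapsto u_1+cu_j$, $j\ge2$. This follows from the identities $\langle u_1,cu_j\rangle=\langle u_1\bar u_j,c\rangle$ and $(cu_j)\bar u_k=c(u_j\bar u_k)$. For octonions the latter is needed only when $j=k$, where it holds.

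## 3 A Normal Form for Sums of Squares

In this section and the next, $\mathbb J$ is simple of rank $r\ge2$ and $\mathcal P=\mathcal P_{\mathcal K_{\mathbb J},\Delta,d}$. We regard elements of $\mathcal P$ as functions $F(t,u)$ with $t>0$.

A linear space $U$ of $\mathbb R^N$-valued functions *covers* $\mathcal P$ if every $F\in\mathcal P$ is a sum $\sum_\alpha|h_\alpha|^2$ with $h_\alpha\in U$. In other words, $\mathcal P$ lies in the SOS cone of $U$ under the pointwise inner product. At most $\dim U$ summands are needed.

**Lemma 3.** *Let $N=\operatorname{sxc}\mathcal P$. Then $\mathcal P$ is covered by a space of dimension at most $N$ of the form*

$$U=\bigoplus_\gamma t^\gamma\bigl(W_\gamma\oplus V^1_\gamma u_1\oplus\dots\oplus V_\gamma^{r-1}u_{r-1}\bigr),$$

*where $\gamma$ runs over finitely many rationals, and $W_\gamma\subseteq\mathbb R^N$ and $V^i_\gamma\subseteq\mathbb R^{N\times a}$ are subspaces. Moreover:*

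*i. If $\xi\in V_\gamma^1$ and $c\in\mathbb R^a$, then $\xi c\in W_\gamma$.*

*ii. If $r\ge3$, $\xi\in V^1_\gamma$ and $c\in\mathbb F$, then $x\mapsto\xi(cx)$ belongs to $V_\gamma^j$ for each $j\ge2$.*

*iii. For $\gamma\in\Gamma$, the rows of the matrices in $V^1_\gamma$ span $\mathbb R^a$.*

The passage to lowest order terms in the proof follows Scheiderer [17] and Fawzi [5]. The last step is the usual argument for Borel's fixed point theorem, in the real triangular setting of Vinberg [18].

*Proof. Step 1: a semialgebraic covering space.* By Proposition 1, $F(t,u)=\langle X(F),Y(t,u)\rangle$. The pairs $(F,X(F))$ span a finite dimensional space, so this is a semialgebraic condition on $(t,u,Y)$. We may therefore choose $Y(t,u)\succcurlyeq0$ semialgebraically. The functions $Y(t,u)^{1/2}v$, $v\in\mathbb R^N$, cover $\mathcal P$. Keep only the span of those that occur in a decomposition of some $F$. These functions are bounded on bounded sets.

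*Step 2: Puiseux expansion.* The components of a basis of this space are roots of one nonzero squarefree polynomial $P(t,u,z)$. Choose a nonzero polynomial $\delta(t,u)$ that vanishes at their discontinuities and is divisible by the leading coefficient and the discriminant of $P$ in $z$. Write $\delta=t^j\delta_1$, with $\delta_1(0,u_0)\ne0$ for some real $u_0$.

Over a small complex polydisc about $(0,u_0)$ with $\{t=0\}$ removed, the roots of $P$ form a finite unramified covering. After substituting $t=s^M$ for a suitable even $M$, they are single valued and meromorphic along $s=0$. By continuity, each of our components agrees with one root at the real points with $s>0$. By boundedness, that root has no pole. Thus the functions $h(s^M,u_0+u)$ extend analytically to a neighborhood of the origin.

*Step 3: a polynomial covering space.* Choose a basis $h_i$ of these germs whose lowest order homogeneous parts $h_i^0$, of degrees $\nu_i$, are linearly independent. Then

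$$h_i^\varepsilon(s,u):=\varepsilon^{-\nu_i}h_i(\varepsilon s,\varepsilon u)\longrightarrow h_i^0(s,u)\qquad(\varepsilon\to0^+).$$

For $F\in\mathcal P$, the function $F(t/\varepsilon^M,(u-u_0)/\varepsilon)$ also lies in $\mathcal P$. Decomposing it gives

$$F(s^M,u)=\sum_{i,j}X^\varepsilon_{ij}\langle h_i^\varepsilon,h_j^\varepsilon\rangle,\qquad X^\varepsilon\succcurlyeq0,$$

on sets that exhaust $\{s>0\}$. Sum this identity over a finite set of points on which the $h_i^0$ are independent. This shows that $X^\varepsilon$ stays bounded, and a limit point shows that the span of the $h_i^0$ covers $\mathcal P$.

Since $|h|^2\le F$ for each summand, the summands lie in the finite dimensional space $\mathcal H$ of functions that are affine in $u$ and have degree at most $Md/2$ in $s=t^{1/M}$.

*Step 4: an invariant covering space.* For some $N'\le N$, the covering subspaces of $\mathcal H$ of dimension $N'$ form a nonempty subset of a Grassmannian. This subset is closed, because $|h|^2\le F$ bounds the coefficients of $h$. It is invariant under translations of $u$, shears, and positive scalings of $t$ and of each $u_i$.

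List the coordinate one-parameter groups of these substitutions in that order. Each normalizes the group generated by its predecessors, and each acts on $\mathcal H$ as $\exp(\tau D)$ for an operator $D$ with real eigenvalues.

The Plücker coordinates of $\exp(\tau D)U$ are combinations of functions $\tau^j\exp(\lambda\tau)$ with $\lambda$ real. Hence $\exp(\tau D)U$ has a limit as $\tau\to\infty$. The limit is invariant under $\exp(\tau D)$, and it retains any invariance of $U$ under the group generated by the predecessors. Taking these limits in turn produces a covering space invariant under all the groups.

The scalings give the direct sum decomposition, the translations give *i*, and the shears give *ii*. For $\gamma\in\Gamma$ we have $t^{2\gamma}|u_1|^2\in\mathcal P$. Its summands must be $t^\gamma\xi_\alpha u_1$ with $\sum\xi_\alpha^\top\xi_\alpha=I$, which gives *iii*. □

## 4 Lower Bounds for Symmetric Cones

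Fix $U$ as in Lemma 3. Properties *i* and *iii* imply

$$\dim W_\gamma\cdot\dim V_\gamma^1\ge a\qquad(\gamma\in\Gamma).\tag{3}$$

This yields only $2\sqrt a$ dimensions for each exponent. To do better, we use polynomials with values on the boundary of the cone to link the exponents of a string.

### 4.1 A common vector along a string

**Lemma 4.** *Let $a\ge2$, let $\{\gamma_0,\dots,\gamma_0+k\}$ be a string, and put $V_j=V^1_{\gamma_0+j}$. For all unit vectors $c_0,\dots,c_k\in\mathbb R^a$,*

$$V_0c_0\cap V_1c_1\cap\dots\cap V_kc_k\ne\{0\}.$$

*Proof.* For $1\le j\le k$, choose a unit vector $c'_j\perp c_{j-1}$ with $c_j\in\operatorname{Span}(c_{j-1},c_j')$, and put $\omega_j=c_{j-1}+\mathrm ic_j'$. Then $\omega_j^\top\omega_j=0$, and there is a complex number $\zeta_j$ with

$$|\zeta_j|=1,\qquad\operatorname{Re}(\zeta_j\omega_j)=-c_j.$$

For $\lambda\ge2$, choose nonreal $z_j$ with $|z_j|=\lambda^j$, such that $z_j/\lambda^j\to\zeta_j$ as $\lambda\to\infty$. Define

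$$g(t)=\prod_{j=1}^k\Bigl(1-\frac t{z_j}\Bigr)\Bigl(1-\frac t{\bar z_j}\Bigr),\qquad b(t)=\sum_{j=1}^k\Bigl(\frac{\omega_j}{t-z_j}+\frac{\bar\omega_j}{t-\bar z_j}\Bigr).$$

Since $\omega_j^\top\omega_j=0$, the rational function $b^\top b$ has only simple poles. Therefore

$$F(t,u)=t^{2\gamma_0}g(t)\,|u_1-b(t)|^2$$

is a polynomial of degree $2\gamma_0+2k\le d$ in $t$, and it belongs to $\mathcal P$.

Write $F=\sum_{\alpha=1}^N|\eta_\alpha(t)+\Xi_\alpha(t)u_1|^2$ with summands from $U$. Comparing quadratic terms gives

$$\sum_\alpha\Xi_\alpha(t)^\top\Xi_\alpha(t)=t^{2\gamma_0}g(t)I.\tag{4}$$

So all exponents in $\Xi_\alpha$ lie in $[\gamma_0,\gamma_0+k]$. Let $\Xi_{\alpha j}\in V_j$ be the coefficient of $t^{\gamma_0+j}$. As $g(0)=1$, some $\alpha$ has $|\Xi_{\alpha0}c_0|^2\ge1/N$. Fix such an $\alpha$ for each $\lambda$, and put

$$\xi_j=\lambda^{j(j+1)/2}\,\Xi_{\alpha j}.$$

These matrices are bounded independently of $\lambda$. Indeed, $\sqrt{g(t)}\le3^k\lambda^{j(j-1)/2}$ on $[\lambda^j,2\lambda^j]$. Rescale this interval to $[1,2]$, and use (4) and the equivalence of norms on a fixed finite dimensional space. We get $\lambda^{j^2}\|\Xi_{\alpha j}\|\le C\lambda^{j(j-1)/2}$, with $C$ independent of $\lambda$.

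Since $F$ vanishes at $u_1=b(t)$, we have $\eta_\alpha+\Xi_\alpha b=0$ for $t>0$. The functions $t^{i/M}$, $0\le i<M$, are independent over $\mathbb R(t)$. Hence this identity holds separately for the exponents in $\gamma_0+\mathbb Z$. Dividing that part by $t^{\gamma_0}$ and taking the residue at $z_j$ gives $\sum_i z_j^i\,\Xi_{\alpha i}\omega_j=0$, that is,

$$\sum_{i=0}^k\lambda^{-(i-j)(i-j+1)/2}\,(z_j/\lambda^j)^i\,\xi_i\omega_j=0.$$

Let $\lambda\to\infty$ along a sequence on which all $\xi_i$ converge. Only the terms $i=j-1$ and $i=j$ survive, so the limits satisfy $(\xi_{j-1}+\zeta_j\xi_j)\omega_j=0$. The real part of this equation is $\xi_{j-1}c_{j-1}=\xi_jc_j$. Thus $\xi_0c_0$ lies in every $V_jc_j$, and $|\xi_0c_0|^2\ge1/N$. □

**Lemma 5.** $\displaystyle\sum_{\gamma\in\Gamma}\bigl(\dim W_\gamma+\dim V^1_\gamma\bigr)\ge m\,\beta(a,e)$.

*Proof.* For $a=1$ this follows from (3). Otherwise fix a string, use the notation of Lemma 4, and put

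$$W=\bigcap_{j=0}^kW_{\gamma_0+j},\qquad l_j=\Bigl\lfloor\frac{a-1}{\dim V_j}\Bigr\rfloor.$$

We claim that $\dim W\ge1+\sum_jl_j$. If not, divide a basis of $W$ into sets $S_0,\dots,S_k$ with $|S_j|\le l_j$. The conditions

$$\langle w,\xi c_j\rangle=0\qquad(w\in S_j,\ \xi\in V_j)$$

amount to at most $a-1$ linear equations, so they have a unit solution $c_j$. Then $\bigcap_jV_jc_j$ is orthogonal to $W$. It is also contained in $W$, by Lemma 3 *i*. This contradicts Lemma 4.

Since $(l_j+1)\dim V_j\ge a$ and $k+1\ge e$, the string contributes at least

$$(k+1)\Bigl(1+\sum_jl_j\Bigr)+\sum_j\dim V_j\ \ge\ \sum_{j=0}^k\Bigl(1+el_j+\Bigl\lceil\frac a{l_j+1}\Bigr\rceil\Bigr)\ \ge\ (k+1)\beta(a,e).$$

Now sum over the strings. □

### 4.2 The exceptional algebra

For the octonions, nonassociativity forces the full dimension at each exponent.

**Lemma 6.** *If $\mathbb F=\mathbb O$ and $r=3$, then $\dim W_\gamma+\dim V^1_\gamma+\dim V_\gamma^2\ge17$ for all $\gamma\in\Gamma$.*

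*Proof.* Drop the subscript $\gamma$. Identify a matrix $\xi$ with the element of $\mathbb O^N$ formed by its rows. By Lemma 3 *ii*, $V^2$ contains the 8-dimensional space $\mathbb O\xi$ for every nonzero $\xi\in V^1$. By (3), $\dim W+\dim V^1\ge6$. So we may assume $\dim V^2\le10$, and it suffices to show that $\dim W+\dim V^1\ge9$.

For nonzero $\xi,\xi'\in V^1$ we now have $\dim(\mathbb O\xi\cap\mathbb O\xi')\ge6$. In particular, $\xi$ and $\xi'$ vanish in the same positions. Let $x,x'$ be their entries in a fixed nonzero position, and let $y,y'$ be their entries in any other position. Write $R_y$ for right multiplication by $y$. If $c\xi=c'\xi'$ and $z=cx=c'x'$, then $z$ is in the kernel of

$$|x|^{-2}R_yR_{\bar x}-|x'|^{-2}R_{y'}R_{\bar x'}.\tag{5}$$

So this kernel has dimension at least 6.

The Clifford relation $R_vR_{\bar v}=|v|^2I$ shows that (5) represents an element of the even Clifford algebra of a 4-dimensional space containing $x,y,x',y'$. That algebra is $\mathbb H\oplus\mathbb H$, so the kernel has dimension divisible by 4. Hence (5) is zero.

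The map $x\wedge y\mapsto R_yR_{\bar x}-R_xR_{\bar y}$ is a multiple of a half-spin representation of the simple Lie algebra $\mathfrak{so}(8)$, and so is injective. Taking the skew part of (5), we get

$$|x|^{-2}\,x\wedge y=|x'|^{-2}\,x'\wedge y'.$$

If all elements of $V^1$ have real rank at most one, then $\dim V^1\ge8$ by Lemma 3 *iii*. Otherwise take $\xi$ of rank at least two. Its row space is the sum of the planes determined by the nonzero $x\wedge y$, so every nonzero $\xi'\in V^1$ has the same row space. By *iii* this space is $\mathbb O$, and by *i* we get $\dim W\ge8$. In both cases $\dim W+\dim V^1\ge9$. □

### 4.3 The least order

**Theorem 7.** *Let $\mathbb J$ be a simple Euclidean Jordan algebra of rank $r\ge2$ and Peirce constant $a$. Then*

$$m\bigl(a(r-2)+\beta(a,e)\bigr)\le\operatorname{sxc}\mathcal P_{\mathcal K_{\mathbb J},\Delta,d}\le m\bigl(1+a(r-1)\bigr).$$

*The upper bound is attained if $a\le2e+1$ or if $\mathbb J$ is exceptional. In particular, it is attained for all $r\ge3$ provided that $d\ge3$ or $\Delta=\mathbb R$.*

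*Proof.* The upper bound is (1). For $\gamma\in\Gamma$ and $j\ge2$, Lemma 3 *ii* and *iii* give $\dim V_\gamma^j\ge a$, since $\mathbb F$ is a division algebra. Adding Lemma 5 gives the lower bound. The equality cases follow from (2) and Lemma 6. □

## 5 Lower Bounds from Curvature

We now transfer the bound for $\mathcal L_n$ to general cones by magnifying a boundary point.

**Definition 8.** A closed convex cone $\mathcal K\subseteq B$ has *$n$ curved directions* if there are $w_0,w_1\in\mathcal K$ and a linear map $T:\mathbb R^n\to B$ such that

$$\mu(v):=\inf\{\lambda\mid w_0+Tv+\lambda w_1\in\mathcal K\}=|v|^2+o(|v|^2)\qquad(v\to0).$$

By Taylor's theorem, this holds if $\mathcal K$ is full-dimensional and its boundary is $C^2$ near a point with $n$ nonzero principal curvatures.

For closed convex cones $C_j$ and a proper cone $C$, write $C_j\to C$ if every interior point of $C$ lies in all but finitely many $C_j$, and every point outside $C$ lies in only finitely many. The next lemma is a version for cones of the semicontinuity of positive semidefinite rank [6]. It uses a rescaling of the kind introduced in [2].

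**Lemma 9.** *If $C_j\to C$ and $\operatorname{sxc}C_j\le N$ for all $j$, then $\operatorname{sxc}C\le N$.*

*Proof.* Intersect the cones with a hyperplane that meets $C$ in a compact base $Q$. Call the other sections $Q_j$, and place the origin inside $Q$. For large $j$ the $Q_j$ contain a fixed simplex about the origin. Their gauges are then uniformly Lipschitz and converge pointwise to that of $Q$. So there are $\tau_j\to1$ with $\tau_jQ\subseteq Q_j\subseteq\tau_j^{-1}Q$. Proposition 1 gives factorizations

$$1-\tau_j^2\langle x,y\rangle=\langle X_j(x),Y_j(y)\rangle\qquad(x\in Q,\ y\in Q^\circ)$$

of order at most $N$. The left sides are uniformly bounded.

Take each factorization of least order. Then neither family of matrices has a common kernel vector. Hence the closed convex hull of the $X_j(x)$ is compact and contains a positive definite matrix. After a congruence of the $X_j$ and the inverse congruence of the $Y_j$, the determinant on this hull is largest at $I$. First order optimality gives $\operatorname{tr}X_j(x)\le N$. Also $\operatorname{tr}Y_j(y)=\langle I,Y_j(y)\rangle$ is uniformly bounded, because $I$ is in the hull.

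Pad the matrices with zeros to order $N$. By Tychonoff's theorem the maps have a pointwise cluster point, which factors $1-\langle x,y\rangle$. Homogenize and apply Proposition 1. □

**Theorem 10.** *If $\mathcal K$ has $n\ge1$ curved directions, then*

$$\operatorname{sxc}\mathcal P_{\mathcal K,\Delta,d}\ \ge\ m\,\beta(n,e)\ >\ m\min\{n,\sqrt{nd}\}.$$

*If $n\le2e+1$, and in particular if $n\le d+1$, then $\operatorname{sxc}\mathcal P_{\mathcal K,\Delta,d}\ge m(n+1)$.*

*Proof.* For a sequence $\varepsilon\to0^+$, put

$$\mathcal K_\varepsilon=\{(f,p,g)\mid gw_0+\varepsilon Tp+\varepsilon^2fw_1\in\mathcal K\}.$$

We first show that $\mathcal K_\varepsilon\to\mathcal L_n$. For $g>0$, membership means $f\ge g\varepsilon^{-2}\mu(\varepsilon p/g)$, and the right side tends to $|p|^2/g$. This settles all points with $g>0$.

Suppose that $x=(f,p,g)\notin\mathcal L_n$ has $g\le0$ and lies in infinitely many $\mathcal K_\varepsilon$. Then so does $x+x'$ for every interior point $x'$ of $\mathcal L_n$. If $g=0$, take $x'$ small. If $g<0$, take $x'=(f',p',\delta-g)$ with $p'\ne-p$, $f'>|p'|^2/|g|$, and $\delta>0$ small. In each case $x+x'$ is outside $\mathcal L_n$ and has positive last coordinate, a contradiction.

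Next, $\mathcal P_{\mathcal K_\varepsilon,\Delta,d}\to\mathcal P_{\mathcal L_n,\Delta,d}$. If $P$ is interior to the latter cone, the vectors $P(t)/(1+t^d)$, $t\in\Delta$, lie in a compact subset of the interior of $\mathcal L_n$. This subset is in the convex hull of finitely many interior points, and so is eventually in $\mathcal K_\varepsilon$. If $P$ is outside, a single value $P(t)\notin\mathcal L_n$ eventually excludes it.

Each $\mathcal P_{\mathcal K_\varepsilon,\Delta,d}$ is a linear preimage of $\mathcal P_{\mathcal K,\Delta,d}$. The theorem now follows from Lemma 9, Theorem 7 with $r=2$, and (2), since $2e\ge d$. □

Recall from [15] that for a commutative bilinear map $\diamond:A\times A\to B$, the dual of the SOS cone is

$$\Sigma_\diamond^*=\{w\mid\Lambda(w)\succcurlyeq0\},\qquad\Lambda(w)(x,y)=\langle w,x\diamond y\rangle.$$

The algebra is *formally real* if $\sum x_i\diamond x_i=0$ forces all $x_i=0$. By separation, some $\Lambda(w_1)$ is then positive definite.

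**Corollary 11.** *Let $(A,B,\diamond)$ be formally real with $2\le\dim A\le2e+2$. Suppose that some $\Lambda(w_0)\succcurlyeq0$ has a one dimensional kernel $\mathbb Rx_0$, and that $x_0\diamond y=0$ only for $y=0$. Then*

$$\operatorname{sxc}\mathcal P_{\Sigma^*_\diamond,\Delta,d}=m\dim A.$$

*Proof.* Put $n=\dim A-1$. Extend $x_0$ to a basis in which $\Lambda(w_0)=\operatorname{diag}(0,I_n)$, and scale $w_1$ so that $\Lambda(w_1)(x_0,x_0)=1$. The map $w\mapsto\Lambda(w)(x_0,\cdot)$ is surjective, since its adjoint is injective. Choose $T$ so that $\Lambda(Tv)$ has first column $(0,v)$. Then

$$\Lambda(w_0+Tv+\lambda w_1)=\begin{pmatrix}\lambda&v^\top+O(\lambda)\\ v+O(\lambda)&I+O(|v|+|\lambda|)\end{pmatrix}.$$

At $\lambda=\tau|v|^2$ the Schur complement is $(\tau-1)|v|^2+O(|v|^3)$. So there are $n$ curved directions, and Theorem 10 matches (1). □

## 6 Smaller Representations in Low Degree

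### 6.1 The threshold in even dimension

**Theorem 12.** *If $n\ge2$ is even, then $\operatorname{sxc}\mathcal P_{\mathcal L_n,\mathbb R,d}\le m(n+2)-n/2$. Consequently, for even $n$, the least order on the line equals $m(n+1)$ if and only if $n\le d+2$.*

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. For $(f,p,g)\in\mathcal P_{\mathcal L_n,\mathbb R,d}$, Proposition 2 gives

$$\begin{pmatrix}f&-p^*\\-p&gI\end{pmatrix}=Q^*Q,\qquad Q=(\eta\ \ \Xi),$$

where $\eta$ is the first column. Since $\Xi^*\Xi=gI$, the coefficient of $t^{d/2}$ in $\Xi$ is a multiple of an isometry. Multiplying $Q$ on the left by a constant unitary matrix makes this coefficient real.

Now $f-2\langle p,u\rangle+g|u|^2=|\eta+\Xi u|^2$. Each entry of $\eta+\Xi u$ lies in the real space of complex-valued functions

$$\sum_{j=0}^{d/2}t^j(\eta_j+\xi_j^\top u),\qquad\eta_j\in\mathbb C,\quad\xi_j\in\mathbb C^{n/2},\quad\xi_{d/2}\text{ real}.$$

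This space has dimension $m(n+2)-n/2$. If $h_i$ is a real basis of it, membership in the cone is equivalent to an identity

$$f-2\langle p,u\rangle+g|u|^2=\sum_{i,j}X_{ij}\operatorname{Re}(\bar h_ih_j)$$

with real $X\succcurlyeq0$. Eliminating the linear equations gives the representation. Its order is below $m(n+1)$ when $n>2m=d+2$. For $n\le d+2$, apply Theorem 7. □

### 6.2 Representations of sublinear order

The coefficients of a polynomial of low degree span a small subspace. We exploit this with a single compression that can be undone on any small subspace. The idea comes from quantum error correction. The first identity in Lemma 14 resembles the conditions of Knill and Laflamme [12], and approximate recovery on all small subspaces is studied by Hayden and Penington [9]. Here we need exact identities.

**Lemma 13.** *There is an absolute constant $C_0\ge1$ with the following property. For $1\le k\le\nu$, $q=\lceil\sqrt\nu\rceil$ and $\theta=C_0\nu/k$, some linear map $\rho:\mathbb R^\nu\to\mathbb R^{k\times q}$ satisfies*

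$$\|\rho(x)^\top\rho(y)-\langle x,y\rangle I_q\|\le\theta|x||y|\qquad(x,y\in\mathbb R^\nu).\tag{6}$$

*Proof.* Let $\rho(x)w=\Phi(x\otimes w)$, where $\Phi$ has independent $N(0,1/k)$ entries. For unit $x,y$ and $\|Z\|=1$, the quantity $\langle Z,\rho(x)^\top\rho(y)-\langle x,y\rangle I\rangle$ is a centered quadratic form in standard Gaussians. Its matrix $k^{-1}I_k\otimes xy^\top\otimes Z$ has Frobenius norm $k^{-1/2}$ and operator norm at most $1/k$. By the Hanson–Wright inequality [16], its absolute value exceeds $\tau$ with probability at most $2\exp(-ck\min\{\tau,\tau^2\})$.

Choose $1/6$-nets of the three unit spheres with at most $13^{2\nu+q^2}\le13^{6\nu}$ triples. The norm of a trilinear form is at most twice its largest absolute value on these triples. A union bound with $\tau=\theta/2$ completes the proof. □

**Lemma 14.** *Assume (6) and $q\ge100s^3\theta^2$. For every subspace $S\subseteq\mathbb R^\nu$ of dimension at most $s$, there are $G,X\succcurlyeq0$ with $\operatorname{tr}X=1$ such that*

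$$\rho(x)^\top G\rho(x)=|x|^2X\quad(x\in S),\qquad\operatorname{tr}\rho(u)^\top G\rho(u)\le|u|^2\quad(u\in\mathbb R^\nu).$$

*Proof.* We may assume $\dim S=s\ge1$. Take an orthonormal basis $x_1,\dots,x_s$ and put $R=(\rho(x_1)\ \cdots\ \rho(x_s))$. Then $\|R^\top R-I\|\le s\theta$. The eigenvectors of $R^\top R$ with eigenvalues below $1/2$ therefore span a space $Z\subseteq(\mathbb R^q)^s$ of dimension $z\le4s^2\theta^2$.

Let $J$ be the orthogonal projection of $\mathbb R^q$ whose kernel is spanned by the $s$ blocks of the vectors in $Z$. Its rank is $q'\ge q-sz\ge0.96q$. Let $E$ invert $R^\top R$ on $Z^\perp$ and vanish on $Z$. Put $D^0=(I_s\otimes J)ER^\top$, with $q\times k$ blocks $D_i^0$. Then

$$D_i^0\rho(x_j)=\delta_{ij}J.$$

For a unit vector $u\perp S$, (6) gives $\|R^\top\rho(u)\|^2\le s\theta^2$. Hence

$$\|D^0\rho(u)\|\le2\sqrt s\,\theta\le0.2\sqrt q/s.\tag{7}$$

We next correct $D^0$ to remove the cross terms between $S$ and $S^\perp$. Let $\Pi$ be the orthogonal projection onto $\operatorname{Ker}R^\top$. Then $I-\Pi=RER^\top+\Pi'$, where $\Pi'$ is an orthogonal projection of rank at most $z$. By (6), the $z$ largest eigenvalues of $\rho(u)^\top\rho(u)$ have sum at most $z+\sqrt z\,\theta$. Thus, for unit $u\perp S$,

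$$\|(I-\Pi)\rho(u)\|^2\le2s\theta^2+z+\sqrt z\,\theta\le0.08q.$$

Also $\|\rho(u)J\|^2\ge q'-\sqrt q\,\theta\ge0.86q$. So the symmetric bilinear form

$$\mathcal B(u,v)=\operatorname{tr}\bigl(J\rho(v)^\top\Pi\rho(u)\bigr)$$

satisfies $\mathcal B(u,u)\ge\frac34q|u|^2$ on $S^\perp$.

Choose $v_i\in S^\perp$ with $\mathcal B(u,v_i)=\operatorname{tr}(JD_i^0\rho(u))$ for all $u\in S^\perp$. By (7), $|v_i|\le0.27/s$. The matrices $D_i=D_i^0-J\rho(v_i)^\top\Pi$ satisfy

$$D_i\rho(x_j)=\delta_{ij}J,\qquad\operatorname{tr}(JD_i\rho(u))=0\quad(u\perp S).\tag{8}$$

Hölder's inequality for Schatten norms and (6) give

$$\|\rho(v)^\top\Pi\rho(u)\|\le\|\rho(v)^\top\rho(v)\|^{1/2}\,\|\rho(u)^\top\rho(u)\|^{1/2}\le1.1\sqrt q\,|v||u|.$$

Together with (7), this yields $\sum_i\|D_i\rho(u)\|^2\le(0.2+0.3)^2q|u|^2\le q'|u|^2$ on $S^\perp$.

Set $G=\sum_iD_i^\top D_i/q'$ and $X=J/q'$. The first part of (8) gives the required identity on $S$. The second makes $S$ and $S^\perp$ orthogonal for the form $\operatorname{tr}\rho(u)^\top G\rho(u)$, so the inequality holds on all of $\mathbb R^\nu$. □

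**Theorem 15.** *There is an absolute constant $C$ such that, for all $n\ge1$,*

$$\operatorname{sxc}\mathcal P_{\mathcal L_n,\Delta,d}\le C\,m\,d^{6/11}n^{10/11}.$$

*Proof.* Let $l=\lfloor c(n/d^6)^{1/11}\rfloor$ for a small absolute constant $c>0$. If $l=0$, the bound $m(n+1)$ suffices. Otherwise put

$$\nu=\lceil n/l\rceil,\qquad s=l(d+1),\qquad k=\lceil10C_0s^{3/2}\nu^{3/4}\rceil.$$

Since $l^{10}d^6\le c^{11}\nu$, a small enough $c$ ensures $lk\le\nu$. Take $\rho$ from Lemma 13. Our choice of $k$ gives $100s^3\theta^2\le q$.

It is enough to treat $\mathcal L_{l\nu}$, of which $\mathcal L_n$ is a section. Split $u$ and $p$ into $l$ blocks in $\mathbb R^\nu$, and let $\hat\rho(u)$ be the $lk\times q$ matrix obtained by stacking the $\rho(u_i)$. We claim that $(f,p,g)\in\mathcal P_{\mathcal L_{l\nu},\Delta,d}$ if and only if

$$f-2\langle p,u\rangle+g|u|^2=\operatorname{tr}\left[\binom{I_q}{\hat\rho(u)}^{\!\top}M_1(t)\binom{I_q}{\hat\rho(u)}\right]+\sum_{i=1}^lu_i^\top M_2(t)u_i\tag{9}$$

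identically, for some polynomial matrices $M_1,M_2$ of degree at most $d$ that are positive semidefinite on $\Delta$.

Sufficiency is clear. For necessity, apply Lemma 14 to the span $S$ of the coefficients of $p_1,\dots,p_l$. Define the symmetric matrix $H$ by $u^\top Hu=\operatorname{tr}\rho(u)^\top G\rho(u)$. The form $I-H$ is positive semidefinite and vanishes on $S$, so $Hx=x$ for $x\in S$. With $\hat G=I_l\otimes G$, the matrices

$$M_1=\begin{pmatrix}fX&-\hat\rho(p)^\top\hat G\\-\hat G\hat\rho(p)&g\hat G\end{pmatrix},\qquad M_2=g(I-H)$$

therefore satisfy (9). Where $g>0$, the matrix $M_1$ is congruent to $\operatorname{diag}\bigl((f-|p|^2/g)X,\ g\hat G\bigr)$. At points of $\Delta$ where $g=0$, we have $p=0$ and $f\ge0$. So both matrices are positive semidefinite on $\Delta$.

Equation (9) is linear in all the unknown coefficients. By (1), it gives a representation of order $m(q+lk+\nu)\le3m\nu$, which is within the stated bound. □

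## 7 Further applications

**Example 1 (Squared functional systems).** Let $A$ be a $k$-dimensional space of real analytic functions on a connected open set, under ordinary multiplication. This algebra is formally real and has no zero divisors. If $w_0$ is a sum of $k-1$ point evaluations that are independent on $A$, then $\Lambda(w_0)$ has corank one. By Corollary 11, the representation of [15] is optimal when $2\le k\le d+2$. This includes the duals of the cones of multivariate SOS polynomials in that range.

**Example 2 (Trigonometric curves).** The substitution $t=2\arctan s$ identifies $\mathcal K$-nonnegative trigonometric polynomials of degree at most $k\ge1$ with $\mathcal P_{\mathcal K,\mathbb R,2k}$. Consider the constraint $|x(t)|\le x_0(t)$ for all $t$, where $x(t)\in\mathbb R^\nu$ and $x_0(t)$ are unknown trigonometric polynomials of this degree. By Theorem 7, it needs order exactly $\nu(k+1)$ when $2\le\nu\le2k+4$.

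**Example 3 (Spectral norm bounds).** The cone $\{(\lambda,X)\mid\sigma_{\max}(X)\le\lambda\}$, with $X\in\mathbb R^{k\times l}$, has $k+l-2$ curved directions. To see this, perturb the other entries of the first row and column of the matrix unit $E_{11}$. The cone is also defined by a linear matrix inequality of order $k+l$; see [3]. For $3\le k+l\le d+3$, the least order for polynomials with values in it thus lies between $m(k+l-1)$ and $m(k+l)$.

## 8 Conclusion and Further research

For the algebras of Corollary 11, the construction of Papp and Alizadeh has the least possible order. For the Jordan algebras in the equality cases of Theorem 7, the only possible gain is to replace $\dim\mathbb J$ by $1+a(r-1)$.

We have not determined the growth rate for second order cones when $n$ is much larger than $d$. For fixed $d$, our bounds are $\Omega(n^{1/2})$ and $O(n^{10/11})$. The exact threshold for odd $n$ also remains open. Finally, our lower bounds concern the total order, and they do not exclude representations with many smaller blocks.
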